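# Efficient Incentive-Compatible Online Learning with Overlapping Subpopulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in which overlapping subpopulations supply their own prediction rules. Every subpopulation should do nearly as well as its best rule, and none should profit from hiding rules. Blum and Lykouris (2020) met both requirements at a cost exponential in the number of subpopulations, and asked whether an efficient algorithm exists. We give one for every fixed accuracy $\varepsilon$. With $N$ rules in total, it uses $N^{O(1/\varepsilon)}$ operations per round. Up to an additive $O_\varepsilon(N^2)$, a subpopulation present in $T_g$ of the $T$ rounds has regret at most $\varepsilon T_g$, and gains at most $\varepsilon T$ by hiding any set of its rules. When each subpopulation has logarithmically many rules, a second algorithm reduces the gain to $\varepsilon T_g$. We also prove that, if noisy XOR is hard, no polynomial-time algorithm can extend our guarantee to coalitions or to shared benchmarks, although both extensions are possible in exponential time.

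## 1. Introduction

A learning system often serves a population made of overlapping groups, such as age groups, regions and customer types. Good average performance can conceal poor performance on one of them. Two lines of research address this concern. In online learning, algorithms for *sleeping experts* compete with each rule on the rounds where that rule applies; see Freund et al. (1997), Blum and Mansour (2007) and Luo and Schapire (2015). In statistical learning, the corresponding goal is called *multi-group learning*; see Rothblum and Yona (2021) and Tosh and Hsu (2022). Both lines usually take the rules as given.

This paper considers the case where the groups supply the rules. Each group owns a list of rules and decides which ones to report. An algorithm is *individually rational* (IR) if every group does nearly as well as the best rule that it reports. It is *incentive compatible* (IC) if no group can noticeably lower its own loss by reporting less. Section 2 gives the formal definitions. Without IR, a group would rather leave the system. Without IC, it may keep a useful rule to itself.

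Blum and Lykouris (2020) introduced this problem. They observed that sleeping-experts algorithms are IR, and showed that AdaNormalHedge, a standard one, is not IC. They obtained both properties by running a separate learner on each of the $2^G$ intersections of the $G$ groups, and asked whether a computationally efficient algorithm can do so. Storing only the intersections seen so far does not remove the difficulty. That algorithm learns nothing until intersections repeat, which can take exponentially many rounds. We therefore require both the time per round and the number of rounds needed to be polynomial.

Our contributions are as follows.

- We answer the question affirmatively for every fixed accuracy (Theorem 2). The algorithm allows arbitrary overlaps, arbitrary loss sequences and lists of any length, and a group may hide any part of its list. Regret is measured against the group's own size, and the gain from hiding against the population size.
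- For lists of length $O(\log G)$, we bound the gain against the group's own size as well, however rare the group is (Theorem 3).
- We consider two stronger requirements: that coalitions cannot profit, and that every group competes with the rules of other groups. Both can be met in exponential time (Proposition 1). If noisy XOR is hard, neither can be added to Theorem 2 in polynomial time (Theorem 1).

Both algorithms are approximation schemes, in that the exponent of the running time grows with $1/\varepsilon$. We do not obtain a running time polynomial in $1/\varepsilon$.

Several of our tools come from earlier work. Improving a predictor by replacing it on one group is the basic step of Tosh and Hsu (2022) and Globus-Harris et al. (2022). Our averaging over levels is an energy-increment argument, close to the one by which Błasiok et al. (2024) show that loss minimization gives multicalibration for most model sizes. Theorem 3 resembles level-$k$ reasoning in games (Nagel 1995). Our lower bound follows Daniely (2016) in deriving hardness of learning from random XOR. Its instances are disjunctions with Massart noise, a noise model for which Chen et al. (2020) proved statistical-query lower bounds. Kanade and Steinke (2014) connect a different sleeping-experts benchmark to learning disjunctions. Later work on efficient group-wise regret, such as Acharya et al. (2024), does not address hiding, and Roughgarden and Schrijvers (2017) study experts who misreport their forecasts to gain weight. To our knowledge, the per-intersection algorithm was the only one known to be both IR and IC.

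## 2. Setting and Formulation

There are $G$ groups, and group $g\in[G]$ owns a finite list $F_g$ of rules. A public rule $f_0$, the status quo, belongs to every list and cannot be hidden. A number $N\ge2$ with $\sum_g|F_g|\le N$ is known, so $G\le N$. Further rules of the designer can be listed under a group that contains everyone. A *report* is a tuple $S=(S_g)_{g\in[G]}$ with $f_0\in S_g\subseteq F_g$. We write $S'\subseteq S$ if $S'_g\subseteq S_g$ for all $g$.

In round $t=1,\dots,T$, a person arrives who belongs to the groups $z_t\subseteq[G]$. The *available* rules are $f_0$ and those in $\bigcup_{g\in z_t}S_g$. The algorithm sees $z_t$ and follows an available rule, possibly at random. It then sees the loss $\ell_t(h)\in[0,1]$ of every available rule $h$. Memberships and losses are arbitrary, but they are fixed in advance and do not depend on the report.

Let $T_g$ be the number of rounds with $g\in z_t$. On these rounds, let $L_g(h)$ be the total loss of rule $h$, and let $L_g(S)$ be the expected total loss of the algorithm under report $S$. The *regret* and the *gain from hiding* of group $g$ are
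$$
R_g(S)=L_g(S)-\min_{h\in S_g}L_g(h),\qquad
\Gamma_g(S)=\max_{S'}\big(L_g(S)-L_g(S')\big),
$$
where $S'\subseteq S$ ranges over the reports that agree with $S$ outside $g$. IR asks that $R_g$ be small, and IC asks that $\Gamma_g$ be small. All our bounds hold for every report and every sequence.

We use two standard learners. In the first, each of $J$ experts is awake or asleep in each round, and at least one is awake. An awake expert proposes a distribution over the available rules. The update below is a form of those in Blum and Mansour (2007) and Gaillard et al. (2014).

**Lemma 1 (Sleeping experts).** *For $\eta\in(0,1/2]$, there is an algorithm whose loss on the $T_i$ rounds where expert $i$ is awake exceeds the loss of that expert by at most $\eta T_i+(\ln J)/\eta$, for every $i$.*

*Proof.* Start with weights $w_i=1$, and mix the awake experts in proportion to their weights. For awake $i$, let $r_i\in[-1,1]$ be the loss of the mixture minus the loss of $i$, and multiply $w_i$ by $1+\eta r_i$. The total weight stays equal to $J$, so $\ln w_i\le\ln J$. Now use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. ∎

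The second learner is exponential weights. Its usual analysis through Hoeffding's lemma (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) gives the following bound.

**Lemma 2 (Hedge).** *Suppose that $J$ options have losses in $[0,b_s]$ at step $s$, where $b_s\le b$. Exponential weights with a uniform prior and learning rate $\alpha/b$ has expected regret at most $b(\ln J)/\alpha+(\alpha/8)\sum_s b_s$.*

## 3. Lower Bounds on the Computational Complexity

This section shows that two natural strengthenings of the problem are intractable. They indicate what an efficient algorithm has to avoid.

### 3.1 Two stronger requirements

The *pooled regret* of group $g$ is defined like $R_g$, with the minimum taken over all reported rules that are available in every round of $g$, whoever owns them.

For a coalition $U\subseteq[G]$, let $L_U(S)$ be the expected loss on the rounds with $z_t\cap U\ne\emptyset$. The *coalition gain* $\Gamma_U(S)$ is the maximum of $L_U(S)-L_U(S')$ over the reports $S'\subseteq S$ that agree with $S$ outside $U$.

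Neither requirement is a statistical obstacle.

**Proposition 1.** *For $\eta\in(0,1/2]$, there is an algorithm using $2^{O(N)}$ operations per round with pooled regret at most $\eta T_g+3N/\eta$ for every $g$, and with $\Gamma_U\le\eta T+3N/\eta$ for every $U$.*

*Proof.* Define the algorithm $\mathcal A(S)$ by induction on $\sum_g|S_g|$. It applies Lemma 1 to three kinds of experts:

- the rule $f_0$, always awake;
- for each group $g$ and reported rule $h$, the rule $h$, awake when $g\in z_t$ and $h$ is available;
- for each coalition $U$ and report $S'\subsetneq S$, a simulation of $\mathcal A(S')$, awake when $z_t\cap U\neq\emptyset$.

There are at most $1+N^2+4^N\le e^{3N}$ experts, and the two bounds are instances of Lemma 1. ∎

### 3.2 Why hiding creates a hard problem

Hiding a rule can help because it takes a bad choice away from the algorithm. We first illustrate this with an example.

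**Example 1.** Group 1 contains everyone, and group 2 contains half of the people. The rule $f_0$ has loss $1$ inside group 2 and loss $0$ outside it. Group 2 owns a rule with loss $0$ on its members. Group 1 owns a rule $h$ with loss $0$ inside group 2 and loss $0.6$ outside it.

Always following $h$ is IR, and gives group 1 an average loss of $0.3$. Now suppose that group 1 hides $h$. Inside group 2, IR forces a loss near $0$. Outside group 2, only $f_0$ is available. So every IR algorithm now gives group 1 a loss near $0$. To be IC, the algorithm must match this when $h$ is reported.

With many groups, the set of rules worth hiding can encode a secret. We make this precise under the following assumption.

**Assumption 1 (Noisy XOR).** For every integer $s$, there are an odd $k\ge3$ and a rational $\nu\in(0,1/2)$ such that no randomized polynomial-time algorithm distinguishes the two distributions below with advantage $1/3$ for all large $n$. Each consists of $n^s$ pairs $(I_t,y_t)$, where the $I_t$ are independent uniform $k$-subsets of $[n]$.

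- *Null:* the $y_t$ are independent uniform signs.
- *Planted:* one uniform $x\in\{\pm1\}^n$ is drawn, and each $y_t$ is $\prod_{i\in I_t}x_i$, flipped independently with probability $\nu$.

Assumptions of this type are standard in average-case complexity (Alekhnovich 2003, Applebaum et al. 2010). Known polynomial-time methods need about $n^{k/2}$ samples, and Feldman et al. (2015) prove corresponding lower bounds for statistical algorithms.

**Theorem 1.** *Under Assumption 1, for every integer $C\ge1$ there is $\varepsilon>0$ such that no randomized algorithm running in time polynomial in $N$ and $T$ has either of the following guarantees with $\beta=O(N^C)$:*

*(a) pooled regret at most $\varepsilon T_g+\beta$, and $\Gamma_g\le\varepsilon T+\beta$, for every $g$;*

*(b) $R_g\le\varepsilon T_g+\beta$ for every $g$, and $\Gamma_U\le\varepsilon T+\beta$ for every $U$.*

The theorem concerns a constant accuracy, and it excludes running times of every polynomial degree. Part (a) rules out the approach of protecting every group against every reported rule.

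### 3.3 Proof of Theorem 1

Take $k$ and $\nu$ from Assumption 1 with $s=C+2$, and set
$$
T=n^s,\quad c=k+1,\quad \theta=1-2\nu,\quad
\gamma=\frac{\theta\,2^{-c}}{2c},\quad \varepsilon=\frac{\gamma}{10(2c+1)}.
$$
We turn an algorithm with either guarantee into a distinguisher.

**The instance.** Form $z_t$ by adding to $I_t$ a uniformly random index from $[n]\setminus I_t$. Each rule either *passes*, with loss $a=\frac12(1+\theta(1-1/c))$, or *acts*, with loss $(1+y_t)/2$. The rule $f_0$ always passes. The rule $h_i$ acts exactly when $i\in z_t$.

In case (b), group $i\in[n]$ has the list $\{f_0,h_i\}$. In case (a), these groups have the list $\{f_0\}$, and an extra group $0$ contains everyone and owns all the $h_i$. We leave group $0$ out of the notation $z_t$. In both cases $N=2n+1$ suffices. Let $S$ be the full report.

**The optimal action.** Fix $x$ in the planted case, and let $P=\{i:x_i=-1\}$. The set $z_t$ is a uniform $c$-subset of $[n]$. Given $z_t=z$, the set $I_t$ is $z$ with a uniform element removed. With $r=|z\cap P|$, this gives
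$$
\mathbb E[y_t\mid z_t=z]=\theta\varphi(z),\qquad \varphi(z)=(-1)^r(1-2r/c).
$$
We have $\varphi=1$ for $r=0$ and $\varphi\le1-2/c$ for $1\le r<c$. For $r=c$ we have $\varphi=-1$, because $c$ is even. The expected saving from acting is
$$
w(z)=\tfrac\theta2\big(1-1/c-\varphi(z)\big).
$$
It equals $-\theta/(2c)$ if $z\cap P=\emptyset$, and it is positive otherwise. So acting is optimal exactly when $z_t$ meets $P$.

Define the *excess* of round $t$ to be $|w(z_t)|$ if the algorithm takes the suboptimal action, and $0$ otherwise. Given $x$ and $z_t$, the sign $y_t$ is independent of the algorithm's choice. Hence, on the rounds of any group or coalition, expected loss equals expected excess plus a term that depends on neither the algorithm nor the report. The assumed guarantees hold for each sequence, so they also hold on average over our random sequence.

**The excess is small.** Let $i\in P$. The rule $h_i$ has no excess on the rounds of group $i$. Under any report that contains $h_i$, the regret guarantee therefore bounds the expected excess on those rounds by $\varepsilon\,\mathbb E T_i+\beta$. Since $\sum_{i\in[n]} T_i=cT$, every report that contains all the $h_i$ with $i\in P$ satisfies
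$$
\mathbb E[\text{excess on the rounds that meet }P]\le\varepsilon cT+n\beta. \tag{1}
$$

Let $S'$ hide the rules $h_i$ with $i\notin P$. This is a deviation by $U=\{0\}$ in case (a), and by $U=[n]\setminus P$ in case (b). Under $S'$, every available rule passes on the rounds that miss $P$, so those rounds have no excess. Thus (1) bounds the whole expected excess under $S'$.

By the bound on the gain, the expected excess under $S$ on the rounds of $U$ is at most $\varepsilon(c+1)T+(n+1)\beta$. These rounds include all those that miss $P$. Applying (1) to $S$ for the other rounds, we find that the total excess $X$ under $S$ satisfies
$$
\mathbb EX\le\varepsilon(2c+1)T+(2n+1)\beta=(\gamma/10+o(1))T. \tag{2}
$$

**The test.** Run the algorithm on $S$, which requires no knowledge of $x$, and compute
$$
V=\sum_{t:\ \text{the algorithm passes}}\Big(\frac{1+y_t}{2}-a\Big).
$$
By Azuma's inequality, $V$ is within $o(T)$ of the sum of the conditional means of its terms, with probability $1-o(1)$.

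In the null case these means are at most $0$, since $a>1/2$. So $V<\gamma T/4$ with probability $1-o(1)$.

In the planted case they sum to $\frac{\theta}{2c}\,|\{t:z_t\cap P=\emptyset\}|-X$. With probability $1-o(1)$, we have $|P|=n/2+o(n)$ and the first term is $(\gamma+o(1))T$. By (2) and Markov's inequality, $X\le\gamma T/2$ with probability at least $4/5-o(1)$. Hence $V\ge\gamma T/4$ with probability at least $4/5-o(1)$, which contradicts Assumption 1. ∎

## 4. Algorithm Design and Complexity Analysis

We now return to the original requirements. The algorithm has three parts.

1. Each group has a slowly changing *nominee* from its list, and is protected against that single rule.
2. *Safe programs* simulate what would happen with other nominees, while keeping every group protected.
3. Several *levels* combine safe programs through decision trees of increasing depth.

Each level learns faster than the one before it, and can reproduce any benefit that hiding brings at that earlier level. Such a benefit lowers the total loss of the next level, so it can be large at only a few levels.

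### 4.1 The nominees and the safe programs

Fix an integer $D\ge2$ and $\eta\in(0,1/D]$, and set
$$
\lambda=2^DD\ln(3N),\quad m=\lceil\lambda/\eta^2\rceil,\quad K=\lceil\lambda D^2\rceil,\quad B=GDm,\quad M=BK^{D-1}.
$$
None of these depends on the report. Time is cut into *blocks* of $B$ rounds and *epochs* of $M$ rounds.

**Early rounds.** Round $t$ is *early* if some $g\in z_t$ has appeared fewer than $m$ times before $t$ in the current block. Otherwise it is *regular*. This classification does not depend on the report. It has two properties:

- A block has at most $Gm=B/D$ early rounds.
- A group with a regular round in a block appears at least $m$ times in that block.

Early rounds are served by one copy of Lemma 1 that is never restarted. Its experts are the pairs $(g,h)$ with $h\in S_g$, where $(g,h)$ proposes $h$ and is awake when $g\in z_t$. All remaining parts of the algorithm see only regular rounds.

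**Nominees.** For each group $g$ we run Hedge on $S_g$, with one step per epoch and learning rate $\eta/M$. The loss of a rule at a step is its total loss on the regular rounds of $g$ in that epoch. At the start of an epoch we draw the nominee $\sigma_g$ from the current distribution, independently across groups. Write $\sigma=(\sigma_g)_{g\in[G]}$, and write $\sigma^{g\leftarrow h}$ for $\sigma$ with $\sigma_g$ replaced by $h$. The distribution of $\sigma_g$ does not depend on the reports of other groups.

**Programs.** A *program* is an online algorithm that starts afresh in every block and proposes a distribution in each regular round. A *cell* is a sequence of at most $D$ conditions of the form "$g\in z_t$" or "$g\notin z_t$". There are at most $(2G+1)^D$ cells, including the empty sequence.

Given nominees $\sigma$ and a program $Q$, let $\operatorname{Safe}(\sigma,Q)$ be the program that simulates $Q$ and applies Lemma 1 to these experts:

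- for each cell $C$ and group $g$, the rule $\sigma_g$, awake when $C$ holds and $g\in z_t$;
- for each cell $C$, the proposal of $Q$, awake when $C$ holds.

There are at most $(3N)^{D+1}$ experts. Put $\Lambda=(D+1)\ln(3N)/\eta$, so that
$$
2^{D-1}\Lambda\le\lambda/\eta\le\eta m. \tag{3}
$$
Within a block, identify a cell or a group with its set of regular rounds, and let $\ell(Q;A)$ be the loss of $Q$ on a set $A$ of rounds. Lemma 1 gives, in every block and for all $C$ and $g$,
$$
\ell(\operatorname{Safe}(\sigma,Q);C\cap g)\le\ell(\sigma_g;C\cap g)+\eta|C\cap g|+\Lambda, \tag{4}
$$
$$
\ell(\operatorname{Safe}(\sigma,Q);C)\le\ell(Q;C)+\eta|C|+\Lambda. \tag{5}
$$

Define families of programs by $\mathcal P^S_0(\sigma)=\{\operatorname{Safe}(\sigma,f_0)\}$ and
$$
\mathcal P^S_{d+1}(\sigma)=\mathcal P^S_d(\sigma)\cup
\big\{\operatorname{Safe}(\sigma,Q):\ g\in[G],\ h\in S_g,\ Q\in\mathcal P^S_d(\sigma^{g\leftarrow h})\big\}. \tag{6}
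$$
Three facts follow by induction on $d$:

- $|\mathcal P^S_d(\sigma)|\le(N+1)^d$.
- Every member has the form $\operatorname{Safe}(\sigma,\cdot)$, and so satisfies (4).
- If $S'\subseteq S$ and the nominees $\sigma$ are taken from $S'$, then $\mathcal P^{S'}_d(\sigma)\subseteq\mathcal P^S_d(\sigma)$.

The report determines which programs belong to a family. It does not affect the behavior of any given program.

### 4.2 The levels and their calculation

For $0\le d\le D-1$, let $\mathcal T^S_d(\sigma)$ be the set of complete binary trees of depth $d$ whose internal nodes test membership in a group and whose leaves are programs in $\mathcal P^S_d(\sigma)$. A tree follows the proposal of the leaf that $z_t$ reaches. Every program runs on all regular rounds of the block, whether or not they reach its leaf. Counting labels gives
$$
\ln|\mathcal T^S_d(\sigma)|\le2^d(d+1)\ln(3N)\le\lambda.
$$

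Cut time into *$d$-stages* of $\tau_d=BK^{D-1-d}$ rounds. A $0$-stage is an epoch, a $(D-1)$-stage is a block, and each $d$-stage consists of $K$ stages of the next level.

Level $d$ holds a distribution on $\mathcal T^S_d(\sigma)$ that is fixed during each $d$-stage. Level $0$ has only one tree. Level $d\ge1$ restarts Hedge at the beginning of every $(d-1)$-stage, and makes one step per $d$-stage with learning rate $1/(D\tau_d)$. The loss of a tree at a step is its total loss on the regular rounds of that stage. By Lemma 2, the regret of level $d$ over a $(d-1)$-stage is at most
$$
\tau_d\Big(\lambda D+\frac{K}{8D}\Big)\le\frac{2\tau_{d-1}}{D}. \tag{7}
$$

**In each regular round, the algorithm follows a uniformly random level.**

The trees need not be listed, because their weights factor over subtrees, as in Helmbold and Schapire (1997). Fix a level $d$. For a cell $C$ of length $d$, let $Z(C)$ be the sum over $Q\in\mathcal P^S_d(\sigma)$ of the exponential weight that $Q$ has accumulated on $C$. For a shorter cell, let
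$$
Z(C)=\sum_{g\in[G]}Z(C,\,g\in z_t)\;Z(C,\,g\notin z_t).
$$
To sample from the level, start at the empty cell and choose $g$ in proportion to its term in this sum. Follow the branch that $z_t$ satisfies, and repeat. At depth $d$, choose a program in proportion to its weight.

There are $N^{O(D)}$ cells and programs. Each program consists of at most $D$ nested copies of Lemma 1, each with $N^{O(D)}$ experts. Hence a round takes $N^{O(D)}$ arithmetic operations, and $N^{O(D)}$ numbers are stored, however large $T$ is.

### 4.3 The main result

**Theorem 2.** *The algorithm uses $N^{O(D)}$ operations per round. For every sequence, horizon, report and group,*
$$
R_g(S)\le4\eta T_g+\frac{2M\ln N}{\eta},\qquad
\Gamma_g(S)\le\frac{6(T+M)}{D},
$$
*where $M\le 2^{O(D^2)}\,G\,(\ln 3N)^D/\eta^2$. In particular, for $\varepsilon\in(0,1)$, the choice $D=\lceil6/\varepsilon\rceil$ and $\eta=1/D$ gives*
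$$
R_g(S)\le\varepsilon T_g+O_\varepsilon(N^2),\qquad
\Gamma_g(S)\le\varepsilon T+O_\varepsilon(N^2).
$$

The last display is the guarantee that Theorem 1, with $C=2$, excludes for pooled regret and for coalitions. The number of operations does not depend on $\eta$. If $T\ge D^4$ is known, taking $\eta=T^{-1/4}$ lowers the regret to $O_D(N^2T^{3/4})$.

*Proof.* The running time was bounded above, and the bound on $M$ follows from the definitions. If the last epoch is incomplete, we pad it with rounds that have no groups and zero loss. The padded length is $\bar T\le T+M$.

**Regret.** Fix $g$ and $h\in S_g$. On early rounds, Lemma 1 bounds the regret against $h$ by $\eta T_g+(\ln N)/\eta$.

Consider a block in which $g$ has a regular round, and let $u\ge m$ be the number of its appearances in that block. The leaves of any tree partition the regular rounds into at most $2^{D-1}$ cells. Sum (4) over these cells and use (3). On the regular rounds of $g$, the loss of the tree then exceeds that of $\sigma_g$ by at most $\eta u+\eta m\le2\eta u$.

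Within a block the algorithm follows a fixed mixture of trees, so it satisfies the same bound. Over all blocks, it loses at most $2\eta T_g$ more than the nominees of $g$.

By Lemma 2, the expected loss of these nominees on regular rounds exceeds that of $h$ by at most $M(\ln N)/\eta+\eta T_g/8$. Adding the three bounds proves the claim for $R_g$.

**Gain from hiding.** Let $S'\subseteq S$ agree with $S$ outside $g$. There are at most $\bar T/D$ early rounds, so they contribute at most $\bar T/D$ to the gain.

For regular rounds, couple the runs on $S$ and $S'$ so that every group other than $g$ has the same nominees in both. Condition on all the nominees. In each epoch they are then $\sigma$ in the first run and $\sigma^{g\leftarrow h}$ in the second, for some $h\in S'_g\subseteq S_g$.

Let $a_d$ be the expected loss of level $d$ on all regular rounds under $S$. Let $b_d$ and $b'_d$ be its expected losses on the regular rounds of $g$ under $S$ and $S'$. We claim that
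$$
b_d-b'_d\le a_d-a_{d+1}+4\bar T/D,\qquad 0\le d\le D-2. \tag{8}
$$

Fix a $d$-stage. Let $\pi$ and $\pi'$ be trees drawn from the distributions that level $d$ holds during this stage under $S$ and $S'$. Build a tree $\pi''$ of depth $d+1$ whose root tests membership in $g$:

- On the branch $g\notin z_t$, attach $\pi$.
- On the branch $g\in z_t$, attach $\pi'$ with each leaf $Q$ replaced by $\operatorname{Safe}(\sigma,Q)$.

Each such $Q$ lies in $\mathcal P^{S'}_d(\sigma^{g\leftarrow h})\subseteq\mathcal P^S_d(\sigma^{g\leftarrow h})$. By (6), therefore, $\pi''\in\mathcal T^S_{d+1}(\sigma)$.

The path to a replaced leaf has $d+1\le D$ conditions, so it is a cell. Apply (5) to these $2^d$ disjoint cells. By (3), the replacements add at most $\eta B+2^d\Lambda\le2B/D$ to the loss in each block. Writing $\ell$ and $\ell_g$ for losses on all regular rounds of the stage and on those of $g$, we obtain
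$$
\ell(\pi'')\le\ell(\pi)-\ell_g(\pi)+\ell_g(\pi')+2\tau_d/D .
$$
By (7), the expected loss of level $d+1$ under $S$ in this stage is at most $\ell(\pi'')+2\tau_d/D$, for every $\pi$ and $\pi'$. Averaging over $\pi$ and $\pi'$, and summing over the stages, proves (8).

For the last level we use $b_{D-1}-b'_{D-1}\le a_{D-1}$. Adding this to the inequalities (8) gives a telescoping sum:
$$
\frac1D\sum_{d=0}^{D-1}(b_d-b'_d)\le\frac{a_0+4\bar T}{D}\le\frac{5\bar T}{D}.
$$
The left side is the gain on regular rounds, given the nominees. Averaging over the nominees and adding the early rounds gives $\Gamma_g(S)\le6\bar T/D$. ∎

**Remark 1.** One may also require that $R_g$ and $\Gamma_g$ be $o(T_g)$ when the groups and rules are fixed. This can be added to Theorem 2 by keeping a table of the intersections seen so far. Once an intersection has appeared $u_0=\lceil\varepsilon^{-2}\ln N\rceil$ times, pass its later rounds to the per-intersection algorithm of Blum and Lykouris (2020). On an intersection with $u$ rounds, that algorithm has regret and gain $O(\sqrt{u\ln N})$.

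The split does not depend on the report, so the guarantees add. Since $\sqrt u\le(u+u_0)/(2\sqrt{u_0})$, the passed rounds contribute $O(\varepsilon T_g)$, which preserves Theorem 2 after rescaling $\varepsilon$. Their contribution is also $O(\sqrt{2^GT_g\ln N})$, and at most $2^Gu_0$ rounds are not passed. Both quantities are therefore $o(T_g)$.

### 4.4 Rare groups with short lists

If $T_g\ge pT$, Theorem 2 with accuracy $p\varepsilon$ bounds the gain by $\varepsilon T_g+O_{p,\varepsilon}(N^2)$. When the lists are short, no lower bound on the frequency of a group is needed.

**Theorem 3.** *Suppose that $|F_g|\le q$ for all $g$. For every integer $D\ge1$ and $\eta\in(0,1/2]$, there is an algorithm using $(2^qG)^{O(D)}$ operations per round such that*
$$
R_g(S)\le\rho_g,\qquad \Gamma_g(S)\le\frac{T_g}{D}+\rho_g,\qquad
\text{where }\ \rho_g=\eta T_g+\frac{\ln(2^{q+1}G)}{\eta}.
$$

*Proof.* Let $\mathcal A_0(S)$ always follow $f_0$. Let $\mathcal A_{d+1}(S)$ apply Lemma 1 to these experts:

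- the rule $f_0$, always awake;
- for each $g$ and $h\in S_g$, the rule $h$, awake when $g\in z_t$;
- for each $g$ and each $S'\subseteq S$ that agrees with $S$ outside $g$, a simulation of $\mathcal A_d(S')$, awake when $g\in z_t$.

There are at most $2^{q+1}G$ experts, which gives the running time. The algorithm follows a uniformly random one of $\mathcal A_1(S),\dots,\mathcal A_D(S)$. Each of these has regret at most $\rho_g$.

Fix a deviation $S'$ of group $g$. Let $b_d$ and $b'_d$ be the expected losses of $\mathcal A_d(S)$ and $\mathcal A_d(S')$ on the rounds of $g$. Lemma 1 gives $b_d\le b'_{d-1}+\rho_g$, and so
$$
\frac1D\sum_{d=1}^D(b_d-b'_d)\le\frac{b'_0-b'_D}{D}+\rho_g\le\frac{T_g}{D}+\rho_g. \qquad ∎
$$

For $q=O(\log G)$ and fixed $D$, the running time is polynomial in $G$. The proof uses only the regret bound of Lemma 1. With AdaNormalHedge (Luo and Schapire 2015) in its place, $\rho_g$ has order $\sqrt{T_g(q+\ln G)}$, up to iterated logarithms.

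## 5. Conclusion

Individual rationality and incentive compatibility for overlapping groups can be achieved together, at any fixed accuracy, in polynomial time and after polynomially many rounds. This answers the question of Blum and Lykouris (2020) with an approximation scheme. Under the noisy XOR assumption, the same guarantee is impossible once coalitions may hide rules or benchmarks are pooled.

Two questions remain for a single hiding group with its own benchmarks. The first is whether the dependence on $1/\varepsilon$ can be made polynomial. The second is whether the gain can be bounded by $\varepsilon T_g$ when groups are rare and their lists are also long.
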